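# An Asymptotically Tight Lower Bound for Multilayer Global Routing on Square Grids with Few Pins per Tile

Claude

*Autonomous unpublished manuscript*

**Abstract**

Saad, Terlaky, Vannelli and Zhang studied the problem of routing as many nets as possible on a multilayer grid, each net within one layer. With $N$ tiles and minimum capacity $c$, their rounding loses a factor $N^{\Theta(1/c)}$, and their strongest guarantee requires $c=\Omega(\ln N)$. We determine how far these bounds can be improved on square grids in which each tile holds pins of at most $\mu$ nets, for nets of arbitrary size and a fixed number of layers. First, for $c\ge2$ and $\mu\le c$, we construct instances with integrality gap $\Omega(N^{1/\tau})$, where $\tau\le 4c^2/\mu+2c+3$. For fixed $c$, approximation with any smaller exponent is NP-hard. Second, we give a randomized algorithm with ratio $O(N^{(1+\epsilon)\mu/(4c^2)})$ for fixed $\epsilon>0$ and sufficiently large $c/\mu$. The best exponent is therefore asymptotic to $\mu/(4c^2)$ as $c/\mu\to\infty$. Finally, for $\mu\le\ln N$, we show that capacities of order $\sqrt{\mu\ln N}$ are necessary and sufficient for rounding with an arbitrarily small constant loss.

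## 1 Introduction

In global routing, a chip is divided into tiles, and each net is connected by a Steiner tree in the resulting grid. A standard approach solves a linear programming (LP) relaxation and rounds its solution at random [10, 11]. Saad, Terlaky, Vannelli and Zhang [12] applied this approach to a multilayer problem in which every accepted net stays in one layer, and the number of accepted nets is maximized.

Let $N$ be the number of tiles and $c$ the smallest edge capacity. The rounding in [12, Theorem 3] loses a factor $N^{\Theta(1/c)}$. In [12, Theorem 4], an integer solution nearly matches the fractional guarantee once $c$ is logarithmic in the size of the instance. We ask how far the exponent $1/c$ and the logarithmic threshold can be lowered. The answer depends on the *pin density* $\mu$, the largest number of nets that have a pin in one tile. There are two reasons to consider this parameter.

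- A tile has room for a limited number of pins, however large the chip and the nets are.
- The usual analysis treats a single overloaded edge as a failure. When pins are sparse, wires can avoid such an edge, and a true obstruction needs many more nets.

For general unweighted packing programs with $m$ constraints, 0/1 coefficients and right-hand side $c$, the ratio $O(m^{1/(c+1)})$ is attainable [14]. Chekuri and Khanna [2] proved that this exponent is hard to improve. For two-pin nets, constant ratios are known on grids of unit capacity [7] and on planar graphs with congestion two [13]. Karp et al. [6] and Raghavan and Thompson [11] studied the channel width needed to route all nets of a gate array. These results do not determine the loss in the model of [12] for nets of arbitrary size. We know of no earlier bound for this model whose exponent decreases quadratically in $c$.

We obtain three results, all for square grids.

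- **A lower bound.** Let $c\ge 2$ and $\mu\le c$. For $L$ identical layers of uniform capacity $c$, the integrality gap can be at least $N^{1/\tau}/(64L)$, where $\tau\le4c^2/\mu+2c+3$. For fixed $c$ and $L$, achieving any smaller exponent is NP-hard.
- **A matching exponent.** If $c/\mu$ is large enough in terms of $\epsilon$, a randomized algorithm loses a factor $O(\epsilon^{-1}N^{(1+\epsilon)\mu/(4c^2)})$. It allows any number of layers and arbitrary capacities of at least $c$.
- **The capacity threshold.** For fixed $\epsilon$, capacities of order $\sqrt{\mu\ln N}$ suffice to retain a fraction $1-\epsilon$ of the LP value. For fixed $L$ and $\mu\le\ln N$, capacities $c\ge2$ of smaller order allow an unbounded gap.

Taking $\mu=c$ shows that the orders of magnitude in [12] cannot be improved without an assumption on the pins. For bounded $\mu$, the exponent falls from order $1/c$ to order $1/c^2$, the threshold falls from $\ln N$ to $\sqrt{\ln N}$, and neither can fall further.

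Several ideas come from earlier work. Few [5] connected a point set by attaching the points to equally spaced parallel lines. Chung and Graham [3] showed that, in the rectilinear metric, square lattices are asymptotically the worst point sets. Our constant $4$ comes from a version of these two facts for many nets that share capacity. Counting edges is a familiar way to rule out a packing of Steiner trees in a grid; see, e.g., [8]. Our reduction uses one constraint per clique together with Ramsey's theorem, following [2]. Concentric rings around a subgrid were used for routing by Kleinberg and Tardos [7].

Section 2 gives the model, and Section 3 proves the lower bounds. Section 4 shows how to repair a routing whose overloads involve few nets locally. Section 5 uses this repair to obtain the matching upper bounds. Section 6 closes with some open questions.

## 2 Mathematical Model

We use the model of [12] on a square chip. An instance has the following data.

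- $G=(V,E)$: the grid graph on $V=\{1,\dots,n\}^2$, where $n\ge2$. We put $N=n^2$, so $|E|<2N$.
- $L$: the number of layers.
- $c_{e,l}$: the integer capacity of edge $e$ in layer $l$. All capacities are at least the positive integer $c$. The instance is *uniform* if they all equal $c$.
- $\mathcal I$: the set of nets. Net $i$ has a set $V_i\subseteq V$ of *pins*, and $\mathcal T_i$ is the set of trees in $G$ that contain $V_i$.
- $\mu$: a positive integer such that every vertex belongs to at most $\mu$ of the sets $V_i$.

The variable $x_i(T,l)$ indicates that net $i$ uses tree $T$ in layer $l$. The problem is

$$
\begin{aligned}
\max\quad&\sum_{i}\sum_{l}\sum_{T\in\mathcal T_i}x_i(T,l)\\
\text{s.t.}\quad&\sum_i\sum_{T\in\mathcal T_i:\,e\in T}x_i(T,l)\le c_{e,l}&&\forall e,l,\\
&y_i:=\sum_l\sum_{T\in\mathcal T_i}x_i(T,l)\le1&&\forall i,\\
&x_i(T,l)\in\{0,1\}&&\forall i,T,l.
\end{aligned}\tag{1}
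$$

Let $OPT$ be its optimum, and let $LP$ be the optimum when the last constraint is relaxed to $x\ge0$. The *integrality gap* is $LP/OPT$. An algorithm has *ratio* $R$ if it routes at least $OPT/R$ nets, in expectation if it is randomized. The *load* of an edge is the number of nets that use it in the layer under discussion.

**Proposition 1** [12, Theorem 1] *Given a polynomial-time $r$-approximation algorithm for minimum Steiner trees in $G$ with nonnegative edge lengths, a feasible fractional solution of value at least $(1-\epsilon)LP/r$ can be found in time polynomial in the input size and $1/\epsilon$.*

Since $G$ is planar, $r$ can be any constant greater than $1$ [1]. The remaining question is thus the loss in rounding. Fractional solutions are always given by their nonzero entries.

We use two standard Chernoff estimates. If $S$ is a sum of independent 0/1 variables and $\mathbb E S\le\nu$, then

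$$
\mathbb E\,z^S\le\exp(\nu(z-1))\quad(z\ge1),\qquad
\Pr[S\ge\nu+b]\le\exp\!\left(-\frac{b^2}{3\nu}\right)\quad(0\le b\le\nu).\tag{2}
$$

## 3 A Lower Bound for Identical Layers

In this section all instances are uniform, $c\ge2$ and $1\le\mu\le c$. Define

$$
d=\lfloor2c/\mu\rfloor+1,\qquad k=2cd+1,\qquad\tau=k+2 .
$$

We have $2c+1\le\mu d\le2c+\mu$, and hence $k\le\mu d^2$. Moreover,

$$
\tau\le\frac{4c^2}{\mu}+2c+3\le\Bigl(1+\frac\mu c\Bigr)\frac{4c^2}{\mu}.\tag{3}
$$

We first find $k$ nets that cannot share a layer. A *block* is a $dh\times dh$ subgrid of $G$, where $h\ge5k$. Reducing both coordinates modulo $d$ divides its vertices into $d^2$ *classes* of $h^2$ vertices each.

**Lemma 1** *If each of $k$ nets has an entire class of the same block among its pins, then these nets cannot all be routed in one layer.*

**Proof.** We claim that a connected subgraph containing a class has at least $d(h^2-1)$ edges. Choose $\sigma$ uniformly from $\{0,\dots,d-1\}$, and map each vertex $(v_1,v_2)$ to
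$$(\lfloor(v_1+\sigma)/d\rfloor,\ \lfloor(v_2+\sigma)/d\rfloor).$$
The vertices of the class have distinct images. So at least $h^2-1$ edges of the subgraph have ends with distinct images. Any given edge has this property with probability $1/d$, and the claim follows.

Now take the tree of one of the nets. Its edges inside the block, together with the boundary cycle of the block, connect its class. The cycle has fewer than $4dh$ edges. The tree therefore has at least $d(h^2-4h-1)$ edges inside the block.

The total capacity of the block is at most $2cd^2h^2=(k-1)dh^2$. If all $k$ nets fit, then $k(h^2-4h-1)\le(k-1)h^2$, that is, $h^2\le k(4h+1)$. This is false for $h\ge5k$. ■

Next we place many such obstructions on one chip.

**Lemma 2** *Let $K\ge k$, and let $\mathcal S$ be a family of $J$ sets, each of size at most $k$, whose union is $\{1,\dots,K\}$. If $n\ge5Kd\lceil\sqrt J\rceil$, then we can construct, in polynomial time, nets $1,\dots,K$ of pin density at most $\mu$ with the following properties.*

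*(a) No $k$-element member of $\mathcal S$ can be routed in one layer.*

*(b) Any set of nets that meets each member of $\mathcal S$ at most once can be routed in one layer.*

*(c) All $K$ nets can be routed in one layer of capacity $4c$.*

**Proof.** Put $h=5K$, and assign pairwise disjoint blocks to the members of $\mathcal S$. The bound on $n$ leaves room for them. In the block of $S\in\mathcal S$, give each net of $S$ one class as pins, using each class at most $\mu$ times. This is possible because $k\le\mu d^2$. Lemma 1 gives (a).

The *backbone* of net $i$ consists of column $i$ of $G$ and all rows congruent to $i$ modulo $dh$. The backbones are connected and pairwise edge-disjoint. In each block where net $i$ has pins, add a *comb*. It consists of the rows of the block that contain these pins, and one column of the block that contains such a pin. This column meets the backbone. Hence the backbone and the combs contain a tree for net $i$.

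A set as in (b) has at most one comb in each block, so its loads are at most $2\le c$. For (c), a row or column of a block meets $d$ classes. Each edge therefore lies in at most $\mu d$ combs and one backbone, and $\mu d+1\le4c$. ■

**Theorem 1** *For all $n\ge2$, $L\ge1$, $c\ge2$ and $1\le\mu\le c$, there is a uniform instance of pin density at most $\mu$ with*
$$\frac{LP}{OPT}\ge\frac{N^{1/\tau}}{64L}.$$

**Proof.** We may assume $N^{1/\tau}\ge8$, since otherwise the bound is below $1$. Put $u=\lfloor N^{1/\tau}/8\rfloor\ge N^{1/\tau}/16$ and $K=ku$. Let $\mathcal S$ consist of all $k$-element subsets of $\{1,\dots,K\}$, so that $J\le(3u)^k$. Since $d\le k/4$ and $k\ge13$,

$$
\bigl(5Kd\lceil\sqrt J\rceil\bigr)^2\le100K^2d^2J\le7k^4\,3^k\,u^{k+2}\le(8u)^{k+2}\le N .
$$

Thus Lemma 2 applies. By (a), $OPT\le L(k-1)$. Giving weight $1/4$ to each tree in (c) shows that $LP\ge K/4$. The gap is at least $u/(4L)$. ■

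Theorem 2 of [12] shows that merging $L$ identical layers into one layer with $L$ times the capacity preserves $LP$. By property (c), the same instances show how much merging can change $OPT$.

**Corollary 1** *Under the assumptions of Theorem 1, if $L\ge4$, merging the layers can increase $OPT$ by a factor of at least $N^{1/\tau}/(16L)$.*

The exponent $1/\tau$ also limits algorithms that do not use the relaxation. We need Zuckerman's theorem [15]: for every fixed $\delta>0$, it is NP-hard to approximate the maximum independent set of a $K$-vertex graph within $K^{1-\delta}$.

**Theorem 2** *Fix $L\ge1$, $c\ge2$, $1\le\mu\le c$ and $0<\epsilon<1$. Unless $P=NP$, no deterministic polynomial-time algorithm has ratio $N^{(1-\epsilon)/\tau}$ on uniform instances of pin density at most $\mu$. The same holds for randomized algorithms unless $NP\subseteq BPP$.*

**Proof.** Let $\Gamma$ be a graph on $\{1,\dots,K\}$, with $K$ large, and let $\alpha$ be its independence number. Apply Lemma 2 to the family of all singletons and all $k$-cliques of $\Gamma$, with the least permitted $n$. Then $N=O(K^\tau)$, and $OPT\ge\alpha$ by (b). An algorithm as in the statement has ratio $O(K^{1-\epsilon})$ on this instance.

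Put $\delta=\epsilon/\tau$. If $\alpha>K^{1-\delta}$, then some layer of the returned routing contains $\Omega(K^{\epsilon-\delta})=\Omega(K^{(k+1)\delta})$ nets. By (a), they induce a subgraph of $\Gamma$ with no $k$-clique. In such a graph with $j$ vertices, the Erdős–Szekeres argument [4] finds an independent set of size at least $\lfloor j^{1/(k-1)}\rfloor$ in polynomial time. For large $K$, we obtain an independent set of size at least $K^\delta$, which is within a factor $K^{1-\delta}$ of $\alpha$. If $\alpha\le K^{1-\delta}$, any nonempty independent set is within this factor. This contradicts [15].

For a randomized algorithm, the best of polynomially many runs attains half the expected value with high probability, and the same argument applies. ■

## 4 A Repair Algorithm for Overloaded Regions

Lemma 1 gives an obstruction with about $4c^2/\mu$ nets. We now prove an approximate converse. If at most $4\lambda^2/\mu$ nets need rerouting near any point, then spare capacity close to $\lambda$ suffices to reroute them all. Fewer nets are allowed near the border of the chip.

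We work in one layer, and all distances are in the $\ell_\infty$ norm. Given $0<\eta\le1$ and $\lambda\ge1$, define

$$
t=\frac{4\lambda^2}{\mu},\qquad w=\text{the least odd integer}\ge\frac{4\lambda}{\mu},\qquad s=\Bigl\lceil\frac{9w}{\eta}\Bigr\rceil\le\frac{55\lambda}{\eta}.\tag{4}
$$

Partition $\mathbb Z^2$ into a regular array of $s\times s$ *cells*. An edge belongs to the cell that contains its left or lower end. A cell is *near* $v\in V$ if it contains a vertex of $V$ within distance $2s$ of $v$. At most $25$ cells are near $v$. Let $m(v)$ be $1$, $2$ or $4$ according as zero, one or two coordinates of $v$ lie outside $[2s+1,n-2s]$.

**Lemma 3** *For every $0<\eta\le1$ there is a constant $\lambda_0(\eta)$ with the following property. Suppose that $\lambda\ge\lambda_0(\eta)\mu$ and $n\ge4s$. Let each net $i$ of a given family have a tree $T_i\in\mathcal T_i$ and a set of marked cells, each meeting $V$. Assume that*

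$$
\text{for every }v\in V,\text{ at most }t/m(v)\text{ nets have a marked cell near }v.\tag{5}
$$

*Then we can find, in expected polynomial time, subgraphs $H_i$ of $G$ such that:*

*(a) the pins of net $i$ are connected by $H_i$ together with the edges of $T_i$ outside its marked cells;*

*(b) every edge lies in at most $(1+3\eta)\lambda$ of the graphs $H_i$.*

**Proof.** We build the new wires in the infinite grid and then fold them onto the chip. Let $f:\mathbb Z\to\{1,\dots,n\}$ have period $2n$ and satisfy $f(z)=f(1-z)=z$ for $1\le z\le n$. The map $\phi(v_1,v_2)=(f(v_1),f(v_2))$ fixes $V$ and does not increase distances. It takes each edge to an edge or a vertex. Exactly $m(v)$ preimages of a vertex $v$ lie within distance $2s$ of $V$.

*Construction.* For each net $i$ and each of its marked cells $Q$, choose a radius $\rho\in\{1,\dots,s\}$ and a residue $\theta$ modulo $w$. All choices are uniform and independent. The points within distance $\rho$ of $Q$ form a *box* of net $i$, and the boundary cycle of the box is its *ring*. Fix an order of the cells. The *owner* of a point, for net $i$, is the first box of that net containing the point, if there is one.

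From every pin of net $i$ that has an owner, start a *walk*. It moves vertically to the nearest row congruent to the owner's residue modulo $w$, and then moves to the right. It stops as soon as it is on a ring of net $i$.

A walk cannot enter or leave a box without visiting its ring. Hence it stays in the owner of its starting pin, and all its points except possibly the last have that same owner. Let $H_i'$ be the union of the rings and walks of net $i$, and put $H_i=\phi(H_i')$.

*Connectivity.* Fix a net. None of its boxes contains another, because distinct cells are displaced by at least $s$ in some coordinate, whereas radii differ by less than $s$.

Suppose that two of its boxes $B$ and $B'$ meet. Some corner of $B'$ is outside $B$. The ring of $B'$ also meets $B$, since otherwise the connected set $B$ would lie inside $B'$. So the two rings meet. It follows also that a pin lying in a box is connected in $H_i'$ to the ring of that box.

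Call an edge *covered* if both its ends lie in one box. All edges of marked cells are covered, because $\rho\ge1$. Take the path in $T_i$ between two pins, and a maximal subpath of covered edges. Boxes covering consecutive edges meet, so their rings all lie in one component of $H_i'$. Each end of the subpath belongs to this component too. Indeed, it is either a pin, or is incident with an uncovered edge and thus lies on the ring of any box containing it.

We can therefore replace every such subpath by a path in $H_i'$. Applying $\phi$ proves (a), for every outcome of the random choices.

*Expected loads.* Fix an edge $e$ of $G$, with left or lower end $v$. Suppose that $H_i'$ contains a preimage $e'$ of $e$. Then $e'$ lies in the box of a marked cell $Q$, and every point of this box is within distance $2s$ of every vertex of $Q\cap V$. Hence $Q$ is near $v$, and there are at most $m(v)$ possibilities for $e'$. By (5), at most $t$ pairs $(i,e')$ can contribute to the load of $e$.

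For one such pair, at most nine cells can have a ring through $e'$, each for at most one radius. Rings thus contribute at most $9t/s\le\eta\lambda$ to the expected load.

If $e'$ is horizontal and lies on a walk, its row is congruent to the residue of the owner of its left end. Given the radii, this has probability at most $1/w$. Walks therefore contribute at most $t/w\le\lambda$ to the expected load of a horizontal edge.

Now let $e$ be vertical, with midpoint at height $z_0$. Only pins in the column of $e$ matter. For a half-integer $z$, the walk from a pin at height $y$ uses the vertical edge with midpoint $y+z$ with probability at most
$$\psi(z)=\max\{0,\ 1/2-|z|/w\}.$$
The preimages of $e$ in this column have midpoints $z_0+2nj$ and $1-z_0+2nj$, for $j\in\mathbb Z$. Since $\psi$ is even, walks contribute at most

$$
\mu\sum_{y=1}^n\sum_{j\in\mathbb Z}\bigl[\psi(z_0+2nj-y)+\psi(1-z_0+2nj-y)\bigr]
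=\mu\sum_{y\in\mathbb Z}\psi(z_0-y)=\mu\,\frac{w^2-1}{4w}\le\lambda+\frac\mu2 .
$$

If $\lambda_0(\eta)\ge1/\eta$, every edge thus has expected load at most $(1+2\eta)\lambda$.

*Simultaneous bounds.* The graphs $H_i$ are independent. By (2), an edge violates (b) with probability at most $\pi=\exp(-\eta^2\lambda/9)$.

A walk through $e'$ stays in a box, which has diameter less than $3s$. Its course depends only on the boxes that it meets. The load of $e$ is therefore determined by the choices for cells that contain a vertex of $V$ within distance $5s$ of $v$. If the loads of two edges depend on a common cell, their left or lower ends are within distance $11s$. So each bad event shares variables with at most $\Delta=2(22s+1)^2$ bad events, itself included.

When $3\pi\Delta\le1$, the algorithmic local lemma of Moser and Tardos [9] finds choices avoiding all bad events in expected polynomial time. By (4), this inequality holds once $\lambda_0(\eta)$ is large enough. ■

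## 5 The Matching Approximation Algorithm

The rounding algorithm is given in Table 1. It takes a feasible fractional solution $x$ and parameters $0<p<a<1$, $\eta$ and $\lambda$ with

$$
(1+3\eta)\lambda\le(1-a)c.\tag{6}
$$

The cells and the numbers $t$ and $s$ are those of Section 4.

```
each net i independently selects at most one pair (T,l),
    taking (T,l) with probability p·x_i(T,l);
for each layer l do
    for each cell Q do
        while some edge e of Q is used in layer l by more than
              a·c_{e,l} nets that have not marked Q do
            let all these nets mark Q;
    if the selected trees obey the capacities of layer l then
        keep them;
    else if the hypotheses of Lemma 3 hold in layer l then
        remove from each tree the edges of its marked cells,
        add H_i, and extract a tree containing V_i;
    else
        discard all nets selected in layer l;
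end do
```

*Table 1: Randomized rounding with local repair.*

After a repair, edge $e$ has load at most $ac_{e,l}+(1-a)c\le c_{e,l}$. The output is therefore always feasible.

We will bound the probability of discarding a layer, conditioned on the selection made by an arbitrary single net. If this probability is always at most $\delta$, then

$$
\Pr[\text{net }i\text{ is routed}]\ge(1-\delta)\,p\,y_i\quad\text{for all }i.\tag{7}
$$

All probabilities in the estimates below are conditioned in this way.

An edge can be overloaded only if at least $c_{e,l}$ of the other nets select it. Thus (2), with $z=1/p$, gives the usual bound

$$
\Pr[\text{layer }l\text{ is discarded}]\le2N\bigl(p\exp(1-p)\bigr)^c.\tag{8}
$$

This suffices on small grids. On large grids, we use an estimate whose exponent is the number of nets that need repair.

**Lemma 4** *Fix a layer and a set of at most $\kappa$ cells. Let $X$ be the number of nets that mark at least one of these cells in that layer. Put $q=\kappa p/a$ and $\beta=(3\kappa s^2)^{\kappa/(ac)}$. If $q<1$, then for every integer $j\ge1$,*

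$$
\Pr[X=j]\le q^{-1}\bigl(\beta q\exp(1-q)\bigr)^j .
$$

**Proof.** Suppose that $X=j$, and let $F$ be the set of edges chosen by the while loop in these cells. Within one cell, different iterations involve disjoint sets of nets. Consequently

$$
\sum_{e\in F}ac_{e,l}\le\kappa j.\tag{9}
$$

The trees of all $j$ nets contain an edge of $F$.

The cells contain at most $2\kappa s^2$ edges, and (9) implies $|F|\le\kappa j/(ac)$. So at most $\beta^j$ sets satisfy (9). Fix one of them. Let $S$ count the nets, other than the conditioned one, that select a tree in layer $l$ containing an edge of this set. Then $S$ is a sum of independent 0/1 variables, and $\mathbb ES\le p\sum_{e\in F}c_{e,l}\le qj$. By (2),

$$
\Pr[S\ge j-1]\le q^{j-1}\,\mathbb E\,q^{-S}\le q^{j-1}\exp\bigl((1-q)j\bigr).
$$

A union bound over $F$ finishes the proof. ■

**Theorem 3** *For every $0<\epsilon\le1$ there is a constant $C(\epsilon)$ such that the following holds whenever $c\ge C(\epsilon)\mu$. Any feasible fractional solution of (1) can be rounded, in expected polynomial time, to a feasible routing that contains each net $i$ with probability at least*

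$$
\frac{\epsilon}{6000}\,N^{-(1+\epsilon)\mu/(4c^2)}\,y_i .
$$

**Proof.** Set

$$
a=\eta=\frac{\epsilon}{20},\qquad\lambda=(1-4\eta)c,\qquad q=\frac16N^{-1/(t-2)},\qquad p=\frac{aq}{25}.
$$

Then (6) holds and $s\le55c/\eta$. For large $C(\epsilon)$ we also have $\lambda\ge\lambda_0(\eta)\mu$, $t\ge c$, and

$$
t-2\ge(1-9\eta)\frac{4c^2}{\mu}\ge\frac{4c^2}{(1+\epsilon)\mu}.
$$

By (7), it is enough to show that a layer is discarded with probability at most $1/2$. If $n<4s$, then (8) bounds this probability by $32s^2\,2^{-c}$, which is at most $1/2$ for large $C(\epsilon)$.

Let $n\ge4s$. A layer can now be discarded only if (5) fails. Apply Lemma 4 with $\kappa=25$ to the cells near a vertex $v$. For large $C(\epsilon)$ we have $\beta\exp(1)\le3$. Put
$$z=3q=\tfrac12N^{-1/(t-2)}.$$
Then (5) fails at $v$ with probability at most

$$
\sum_{j>t/m(v)}q^{-1}z^j\le6z^{\,t/m(v)-1}.
$$

The numbers of vertices with $m(v)=1$, $2$ and $4$ are at most $N$, $8s\sqrt N$ and $16s^2$, respectively. Hence (5) fails somewhere with probability at most

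$$
6\left(Nz^{t-1}+8s\sqrt N\,z^{t/2-1}+16s^2z^{t/4-1}\right)\le300s^2\,2^{-t/4}.
$$

This too is at most $1/2$ for large $C(\epsilon)$. ■

Folding halves the number of nets that can be repaired along the border. The exponent is unaffected, because the border has only $O(s\sqrt N)$ vertices.

Combining Theorems 1–3 with (3) and Proposition 1 identifies the exponent asymptotically.

**Corollary 2** *Fix $L$ and $0<\epsilon<1$, and fix $c$ and $\mu$ with $c/\mu$ sufficiently large in terms of $\epsilon$. On square grids, the largest integrality gap of (1) is*

$$
\Omega\bigl(N^{(1-\epsilon)\mu/(4c^2)}\bigr)\qquad\text{and}\qquad O\bigl(N^{(1+\epsilon)\mu/(4c^2)}\bigr).
$$

*The upper bound is the ratio of a randomized algorithm with expected polynomial running time. Achieving ratio $N^{(1-\epsilon)\mu/(4c^2)}$ is NP-hard.*

With other parameters, the same algorithm retains almost the entire fractional value.

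**Theorem 4** *There is an absolute constant $C$ with the following property. Let $0<\epsilon\le1/2$ and*

$$
c\ge C\epsilon^{-2}\left(\sqrt{\mu\ln N}+\ln(1/\epsilon)\right).
$$

*Then any feasible fractional solution of (1) can be rounded, in expected polynomial time, to a feasible routing that contains each net $i$ with probability at least $(1-\epsilon)y_i$.*

**Proof.** Set $p=1-\epsilon/2$, $a=1-\epsilon/4$, $\eta=1$ and $\lambda=\epsilon c/16$. These satisfy (6). By (7), it suffices to show that a layer is discarded with probability at most $\epsilon/2$. Write $D=\epsilon^2c$, so that $D\ge C$. We use the inequality
$$z\exp(1-z)\le\exp\bigl(-(1-z)^2/2\bigr)\qquad(0<z\le1).$$

If $2N\exp(-D/8)\le\epsilon/2$, then (8) finishes the proof. Otherwise $D<16\ln N+8\ln(1/\epsilon)$. Since $\ln(1/\epsilon)\le D/C$ and $D^2\ge C^2\mu\ln N$, for $C\ge32$ this gives

$$
\ln N>\frac D{32},\qquad\mu<\frac{32D}{C^2},\qquad\frac1\epsilon\le N.\tag{10}
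$$

As $\lambda\ge D/8$, we have $\lambda\ge\lambda_0(1)\mu$ for large $C$. Also $9\le s\le4D/\epsilon$, so $\ln s\le D/1000$ for large $C$. Together with (10), this implies $n\ge4s$.

It remains to consider (5), which holds if every cell is marked by at most $t/100$ nets. Apply Lemma 4 with $\kappa=1$. Here $1/2\le q\le1-\epsilon/4$, so $q\exp(1-q)\le\exp(-\epsilon^2/32)$. Furthermore,
$$\ln\beta=\frac{\ln(3s^2)}{ac}\le\frac{\epsilon^2}{64}.$$
At most $N$ cells meet $V$. Hence (5) fails with probability at most

$$
2N\sum_{j>t/100}\exp(-\epsilon^2j/64)\le256N\epsilon^{-2}\exp(-\epsilon^2t/6400).
$$

Finally, $\epsilon^2t=D^2/(64\mu)\ge(C^2/64)\ln N$ and $1/\epsilon\le N$. The last expression is therefore at most $\epsilon/2$ for large $C$. ■

Theorems 3 and 4 hold for every number of layers. Since they bound the probability of each net separately, they also apply to weighted nets.

**Corollary 3** *Fix $L$ and $0<\epsilon\le1/2$, and let $1\le\mu\le\ln N$. On square grids, a minimum capacity of a sufficiently large constant times $\sqrt{\mu\ln N}$ allows an expected $(1-\epsilon)LP$ nets to be routed in expected polynomial time. If instead $2\le c=o(\sqrt{\mu\ln N})$, the largest integrality gap tends to infinity with $N$.*

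**Proof.** The first statement follows from Proposition 1, the approximation scheme in [1], and Theorem 4. For the second, apply Theorem 1 with pin density $\min\{\mu,c\}$. Both $c^2/\mu$ and $c$ are $o(\ln N)$. So $\tau=o(\ln N)$ by (3), and $N^{1/\tau}\to\infty$. ■

## 6 Concluding Remarks

We have studied how far the integer guarantees of [12] can be improved on square grids with pin density $\mu$ and a fixed number of layers.

- The best exponent of $N$, for both the integrality gap and the approximation ratio, is asymptotic to $\mu/(4c^2)$ as $c/\mu\to\infty$. The statement about the ratio assumes $NP\not\subseteq BPP$.
- For $\mu\le\ln N$, the capacity needed for rounding with a small constant loss has order $\sqrt{\mu\ln N}$.

Both conclusions come from the same count. About $4c^2/\mu$ nets on interleaved lattices can exhaust a region of capacity $c$, whereas slightly fewer nets can always be rerouted locally, away from the border.

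Some questions remain. We have not determined the exact exponent for a given pair $c,\mu$, or the best dependence on $\epsilon$ in Theorem 4. The constants in the algorithm are large, and its analysis needs capacity at least $c$ on every edge, so it does not cover chips with blockages. The lower bound weakens as $L$ grows, and its nets have many pins. It would be interesting to know the gap as a joint function of pin density, net size and the number of layers.
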